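# The Robust Variable Step-Size NLMS Algorithm Can Slow Down as the Noise Vanishes: An Integral Test and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The robust variable step-size NLMS algorithm limits each update by a sequence computed from its own errors. We determine how its convergence time behaves as the background noise level $\sigma$ tends to zero, for a fixed system and without regularization or nonstationary control. First, a delay line with at least two taps is fed by i.i.d. samples with a symmetric, unimodal and suitably regular density, under Gaussian plus symmetric impulsive noise. The answer depends on $F(t)=P[|x_i|\le t]$. If $\int_0^1dt/F(t)$ diverges, the time to reach any given mean-square misalignment stays bounded. If it converges, then for every nonzero system and every tuning, the logarithm of the time to reach a sufficiently small misalignment has exact order $F(\sigma)/\sigma$. The time then outgrows every power of $1/\sigma$. Second, for perfect periodic inputs in Gaussian noise, the time to pass a level at which the noise-free filter stalls is $\exp[(J+o(1))/\sigma]$, with $J$ explicit. Such stalls occur with the recommended tuning, although plain NLMS converges in one period.**

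***Index Terms*—Adaptive filtering, convergence time, impulsive noise, lower bounds, normalized least-mean-square (NLMS) algorithm, perfect sequences.**

## I. Introduction

An adaptive filter can be protected from impulsive noise by bounding its updates. A fixed bound forces a compromise between speed and final error. The robust variable step-size NLMS (RVSS-NLMS) algorithm of Rey Vega, Rey, Benesty and Tressens [1], which is related to the robust echo cancelers of [2], lowers the bound whenever it observes a small error.

An approximate stochastic model in [1] predicts that the mean-square misalignment tends to zero, whatever the memory factor and the initial bound. One would like to strengthen this to a bound on the convergence time that does not deteriorate when the measurements become cleaner. In this paper, we show how far that is possible.

First, we consider a delay line with white input, under the symmetry and regularity conditions of Section III. A bound that is uniform as the noise vanishes exists if and only if an integral of the input amplitude distribution diverges. Otherwise, for small enough targets, we give lower and upper bounds of the same order for the logarithm of the convergence time. No tuning changes this order. We do not assume independent regressors or a Gaussian *a priori* error.

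Then we consider perfect sequences, with which NLMS identifies the system in one period [3]. For Gaussian noise, we obtain the exact exponent of the time that RVSS-NLMS needs to pass a stall. In an example with the tuning of [1], the stall occurs at a mismatch of about $-3$ dB.

That a step size can shrink too early is a known idea. Goffin [4] studied geometrically decreasing steps in subgradient methods. Plakhov and Cruz [5] analyzed a scalar multiplicative rule whose limit need not be a solution, in contrast with Kesten's rule [6]. Glasmachers [7] gave conditions for convergence and for premature convergence of an evolution strategy, including on ridges. These are the closest results known to us. They concern other recursions, and do not give the convergence time as the noise vanishes. Our integral has the form of Osgood's criterion for differential equations [8]. Appendix C uses state-dependent sampling, as in [9], and the martingale facts we need are in [10].

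We end this section with the notation. The unknown system is $\mathbf w\in\mathbb R^M$, with $M\ge2$. The regressor is $\mathbf x_i=(x_i,\dots,x_{i-M+1})^T$, and $\mathbf x_i^T\mathbf w+v_i$ is observed. The filter starts at $\hat{\mathbf w}_0=\mathbf 0$. Its misalignment is $\tilde{\mathbf w}_i=\mathbf w-\hat{\mathbf w}_i$, and its error is $e_i=\mathbf x_i^T\tilde{\mathbf w}_{i-1}+v_i$. We put $\mathbf u_i=\mathbf x_i/\|\mathbf x_i\|$ and $z_i=e_i/\|\mathbf x_i\|$. The symbols $P_n$ and $E_n$ denote conditioning on all samples up to time $n$. Positive constants $c,C$ may change from line to line, but never depend on the noise level.

## II. The Algorithm and Its Delta Sequence

Let $r_i=\sqrt{\delta_i}$ and $\psi_r(z)=\min(|z|,r)\operatorname{sign}(z)$. Given $\delta_0>0$ and $0<\alpha<1$, the algorithm is

$$\tilde{\mathbf w}_i=\tilde{\mathbf w}_{i-1}-\psi_{r_{i-1}}(z_i)\mathbf u_i,\qquad \delta_i=\alpha\delta_{i-1}+(1-\alpha)\min(z_i^2,\delta_{i-1}).\tag{1}$$

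This is the version analyzed in [1], with no regularization and no nonstationary control. The tuning recommended there is

$$\alpha=1-\frac1{\kappa M},\qquad \delta_0=\frac{\sigma_d^2}{\sigma_x^2M},\tag{2}$$

where $\kappa$ is typically between 1 and 6, and $\sigma_x^2,\sigma_d^2$ are the powers of the input and of the observed output.

With $\theta=\sqrt{1+3\alpha}/2\in(1/2,1)$, the delta sequence has three properties.

- D1) $\sqrt\alpha\,r_{i-1}\le r_i\le r_{i-1}$.
- D2) If $|z_i|\le r_{i-1}/2$, then $r_i\le\theta r_{i-1}$.
- D3) If $|z_i|\ge r_{i-1}$, then $r_i=r_{i-1}$.

Throughout, $U$ is uniform on $[-1,1]$ and independent of everything else. Since $\psi_r(z)=rE[\operatorname{sign}(z+rU)]$, every real $m$ and every symmetric random variable $\zeta$ satisfy

$$E[m\,\psi_r(m+\zeta)]=r|m|\,P\big[|\zeta+rU|<|m|\big]\ge0.\tag{3}$$

## III. Convergence Time With White Inputs

### A. Assumptions

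A1) The $x_i$, $i\in\mathbb Z$, are i.i.d. with $E|x_i|<\infty$. Their density $q$ is even and nonincreasing on $(0,\infty)$. With $F(t)=P[|x_i|\le t]$, there are $c_0>0$ and $t_0\in(0,1]$ such that $tq(t)\ge c_0F(t)$ for $0<t\le t_0$.

A2) The noise is $v_i=\sigma b_i+\eta_i$, with $\sigma\ge0$. The $b_i$ are i.i.d. standard Gaussian. The $\eta_i$ are i.i.d. and symmetric, with $P[\eta_i\ne0]\le p<1$. The sequences $x$, $b$ and $\eta$ are independent.

The impulses need no moments, and their law may vary with $\sigma$. Our constants depend on that law only through $p$. Note that $P[|v_i|\le\sigma]\ge c$.

Define $\Lambda(t)=F(t)/t$. The function $F$ is concave, so $\Lambda$ is nonincreasing. Also,

$$q(t)\le\Lambda(t),\qquad \Lambda(Kt)\ge\Lambda(t)/K\quad(K\ge1).\tag{4}$$

We measure the convergence time in a weak sense and in a strong sense:

$$N_\sigma^-(\epsilon)=\inf\{n:E\|\tilde{\mathbf w}_n\|^2\le\epsilon\},\qquad N_\sigma^+(\epsilon)=\inf\Big\{n:E\sup_{i\ge n}\|\tilde{\mathbf w}_i\|^2\le\epsilon\Big\}.$$

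### B. The Integral Test

*Theorem 1:* Assume A1) and A2). Fix any $M\ge2$, $\alpha\in(0,1)$, $\delta_0>0$ and $\mathbf w\ne\mathbf 0$.

(a) Suppose $\int_0^1dt/F(t)=\infty$. Then $\limsup_{\sigma\to0}N^+_\sigma(\epsilon)<\infty$ for every $\epsilon>0$. For $\sigma=0$, the filter converges to $\mathbf w$ almost surely.

(b) Suppose $\int_0^1dt/F(t)<\infty$. Then there is $\epsilon_0>0$ such that, for each $\epsilon\in(0,\epsilon_0)$, there are $c,C>0$ with

$$\exp\Big[c\,\frac{F(\sigma)}{\sigma}\Big]\le N^-_\sigma(\epsilon)\le N^+_\sigma(\epsilon)\le\exp\Big[C\,\frac{F(\sigma)}{\sigma}\Big]\tag{5}$$

for all sufficiently small $\sigma>0$. For $\sigma=0$, the filter converges with positive probability to a system other than $\mathbf w$.

In case (b),

$$\frac{\log(1/\sigma)}{2\Lambda(\sigma)}\le\int_\sigma^{\sqrt\sigma}\frac{dt}{F(t)}\longrightarrow0.$$

Thus, for small targets, the convergence time is either bounded or larger than every power of $1/\sigma$.

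The following densities satisfy A1). Here SBNR is the signal-to-background-noise ratio on a linear scale, so it is proportional to $\sigma^{-2}$.

| Input density | Order of $F(t)$ near 0 | Convergence time for small $\epsilon$ |
|---|---|---|
| Gaussian, Laplacian, uniform | $t$ | bounded |
| Bessel $K_0$ | $t\log(1/t)$ | bounded |
| Two-sided Gamma, shape $\beta\in(0,1)$ | $t^\beta$ | $\exp[\Theta(\mathrm{SBNR}^{(1-\beta)/2})]$ |

The Laplacian, $K_0$ and Gamma ($\beta=1/2$) densities are classical models for speech amplitudes [11]. They do not all fall on the same side of the test.

### C. The Lower Bound

Write $\tilde{\mathbf w}_i=(a_i,\mathbf y_i)$, where $a_i$ is the first entry. Suppose that $\mathbf y_i$ is small but $a_i$ is not. A small input sample then produces a small error, and the algorithm lowers $\delta_i$ although the filter is still far from $\mathbf w$. The next theorem bounds the distance that the filter can travel afterwards.

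*Theorem 2:* Assume A1) and A2), and suppose that $I(t)=\int_0^td\tau/F(\tau)$ is finite. There are $C,\sigma_1>0$, depending only on $M,\alpha,q,p$, with the following property. For $0\le\sigma\le\sigma_1$, $n\ge0$ and $N\ge1$, on the event $3/4\le|a_n|\le5/4$,

$$P_n\Big[\sum_{i=n}^{n+N-1}r_i>\frac14\Big]\le C\Big[I\big(\|\mathbf y_n\|+\sqrt{r_n}\big)+\frac{\log 2N}{\Lambda(\sigma)}\Big].\tag{6}$$

The last term is zero when $\sigma=0$.

The proof is in Appendix A. Outside the event in (6), $\|\tilde{\mathbf w}_i\|\ge1/2$ for $n\le i\le n+N$. Hence slow convergence has high probability when the first tap dominates and $\delta_0$ is small.

To cover every system and every tuning, we show in Appendix B that such a state can always be reached. Let $\mathbf 1_j$ be the $j$th coordinate vector.

*Lemma 1:* For every $\mathbf w\ne\mathbf0$, $\alpha$ and $\delta_0$, there is $a_*\ne0$ with the following property. For every $\gamma>0$, some finite input $x_{2-M},\dots,x_n$ with nonzero regressors gives, in the absence of noise, $\|\tilde{\mathbf w}_n-a_*\mathbf 1_1\|<\gamma$ and $r_n<\gamma$.

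*Proof of the lower bound in (5):* Dividing $\tilde{\mathbf w}$, $r$ and $v$ by $|a_*|$ preserves (1). By (4), it changes $\Lambda(\sigma)$ by a bounded factor. So we may take $|a_*|=1$. Choose $\gamma<1/4$ with $CI(\gamma+\sqrt\gamma)\le1/4$, where $C$ is the constant in (6).

The noise-free recursion is unchanged when the input is rescaled. We may therefore place the samples of Lemma 1 in $(-t_0,t_0)$, where $q>0$. Without noise, $\|\tilde{\mathbf w}_i\|$ is nonincreasing, so it exceeds $3/4$ for all $i\le n$.

The first $n$ states are continuous functions of the input and noise samples. Hence this last inequality and those of Lemma 1 hold with probability at least some $\pi_0>0$, uniformly for small $\sigma\ge0$.

Apply (6) with $N=\lceil e^{c\Lambda(\sigma)}\rceil$. For small $c$ and $\sigma$, its right-hand side is at most $1/2$. Thus $E\|\tilde{\mathbf w}_i\|^2\ge\pi_0/8=:\epsilon_0$ for all $i\le N$.

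If $\sigma=0$, let $N\to\infty$. With probability at least $\pi_0/2$, we have $\sum r_i<\infty$ and $\|\tilde{\mathbf w}_i\|\ge1/2$ for all $i$. The filter then converges to a wrong system. □

### D. The Upper Bounds

The remaining statements of Theorem 1 are proved in Appendix C. Both directions use the decreasing function

$$H(t)=\int_t^1\frac{d\tau}{\tau\Lambda(\tau+\sigma)},\qquad t>0.\tag{7}$$

Near the states of Theorem 2, the expected distance traveled is at most a multiple of the increase of $H$. Away from the true system, the expected increase of $H(r_i)$ is at most a multiple of the expected sum of the $r_i$. This is why the two sides of (5) match.

*Remark:* The proofs of Theorems 1 and 2 use only D1)–D3) and continuity. They apply to any continuous rule $r_i=R(r_{i-1},z_i)$ with these properties, with any constants in $(0,1)$ in place of $\sqrt\alpha$ and $\theta$.

## IV. Exact Convergence Time With Perfect Sequences

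The level $\epsilon_0$ in Theorem 1 may be very small, because it can come from a rare input pattern. We now give a setting in which the slowdown has probability tending to one and all constants are explicit.

Let the input have period $M$ and unit power, with $\mathbf x_1,\dots,\mathbf x_M$ orthogonal. An impulse train and a multisine with a flat spectrum are examples. Put $\omega_i^j=\mathbf u_j^T\tilde{\mathbf w}_i$ for $1\le j\le M$. At times $i\equiv j\pmod M$, only $\omega^j$ is updated.

Without noise, this update replaces $|\omega^j|$ by $(|\omega^j|-r_{i-1})_+$. By D3), some coordinate reaches zero in finite time. From then on, $r_i$ decays geometrically. Let $D_j$ be the limit of $|\omega_i^j|$ in this noise-free run. At least one $D_j$ is zero, and the run *stalls* if another is positive.

*Theorem 3:* Let the input be as above, and let $v_i=\sigma b_i$ with $b_i$ i.i.d. standard Gaussian. Fix $\mathbf w$ and $\alpha$. Let $\delta_0$ be fixed, or tend as $\sigma\to0$ to the positive value that defines the $D_j$. For $0<\epsilon<\sum_jD_j^2$, let $\ell_\epsilon>0$ solve $\sum_j(D_j-\ell_\epsilon)_+^2=\epsilon$. Then $T=\min\{n:\|\tilde{\mathbf w}_n\|^2\le\epsilon\}$ satisfies

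$$\sigma\log T\longrightarrow J=\chi\sqrt{\frac{2M}{\pi}}\sum_{j=1}^M(\ell_\epsilon-D_j)_+>0\tag{8}$$

in probability as $\sigma\to0$, where

$$\chi=1-\sqrt{\frac\alpha{1-\alpha}}\arctan\sqrt{\frac{1-\alpha}\alpha}.$$

The proof is in Appendix D. On the same data, NLMS with unit step size reaches $E\|\tilde{\mathbf w}_M\|^2=\sigma^2$ after $M$ iterations.

## V. Practical Considerations

Stalls occur under the tuning (2). Take $\mathbf w=\mathbf u_1$, so that $\delta_0\to1/M$. In each period of the noise-free run, the filter makes one useful step and then observes $M-1$ zero errors. Summing the useful steps gives

$$D_1=1-\frac{1}{\sqrt M\,\big(1-\alpha^{(M-1)/2}\big)},\qquad D_2=\dots=D_M=0,$$

provided this $D_1$ is positive. For fixed $\kappa$, $D_1\to1$ as $M\to\infty$.

For the values $M=512$ and $\kappa=3$ used in [1], $D_1\approx0.712$, which is a mismatch of $-2.95$ dB. For a target of $-10$ dB, (8) gives $J\approx0.79$. At an SBNR of 40 dB, the leading term $J/\sigma$ of $\log T$ is about 79. This number evaluates an asymptotic formula and is not a finite-$\sigma$ bound.

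More generally, under (2) a stall occurs whenever

$$\max_j|\mathbf u_j^T\mathbf w|>\Big(4+\frac{8\kappa}3\Big)\frac{\|\mathbf w\|}{\sqrt M}.$$

To see this, note that $r_0=\|\mathbf w\|/\sqrt M$ in the noise-free run. So at least $3M/4$ coordinates start with magnitude at most $2r_0$. Since $r_i$ is nonincreasing, the sums of the steps allowed to any two coordinates differ by at most $r_0$. Hence those $3M/4$ coordinates vanish before any coordinate has moved more than $3r_0$. Each later period multiplies $r$ by at most $\alpha^{3M/8}\le e^{-3/(8\kappa)}$. This allows a further movement of at most $(1+8\kappa/3)r_0$ per coordinate.

With perfect sequences, the choice $\delta_0\ge\|\mathbf w\|^2$ prevents the stall. With the inputs of Theorem 1(b), no fixed $\alpha$ and $\delta_0$ do. The nonstationary controls of [1] can raise $\delta_i$, so they violate D1), and our results do not cover them.

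## VI. Conclusion

For the white inputs and noise of Section III, the mean-square convergence predicted in [1] admits a time bound that is uniform as the noise vanishes exactly when $\int_0^1dt/F(t)$ diverges. Otherwise, the logarithm of the time to reach a small misalignment has order $F(\sigma)/\sigma$. For perfect sequences in Gaussian noise, passing a stall takes a time exponential in $1/\sigma$, with the exponent (8). A decreasing delta sequence can therefore be costly even when the system never changes.

## Appendix A: Proof of Theorem 2

*A small-ball bound.* Let $x,v$ be fresh input and noise samples. Suppose $1/2\le|a|\le2$, $t>0$ and $s'=t+|m|+\sigma\le t_0/2$. Then

$$P\big[|ax+m+v|\le t,\ |x|\le t_0\big]\ge c\,t\Lambda(s').\tag{9}$$

Indeed, for $|v|\le\sigma$, the admissible $x$ form an interval of length at least $t$ inside $[-2s',2s']$. On this interval, $q\ge q(2s')\ge c_0\Lambda(s')/2$.

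*One block of $M$ iterations.* Put $y=\|\mathbf y_n\|$, $r=r_n$, $s=y+r+\sigma$ and $k=n+M$. Assume that

$$5/8\le|a_n|\le11/8,\qquad s\le s_0,\tag{10}$$

where $s_0\le1/(8M)$ is a sufficiently small constant. Throughout the block, $1/2\le|a_i|\le3/2$ and $\alpha^{M/2}r\le r_i\le r$.

Let $m_i=\mathbf y_{i-1}^T(x_{i-1},\dots,x_{i-M+1})^T$. It is known at time $i-1$, and $e_i=a_{i-1}x_i+m_i+v_i$.

Let $\mathcal B$ be the event that each of $x_{n+1},\dots,x_{k-1}$ has magnitude in $[t_0/2,t_0]$ and has the sign of the entry of $\mathbf y_n$ that it meets in $\mathbf x_k$. Zero entries count as positive. Then $P_n[\mathcal B]\ge c$. On $\mathcal B$,

$$\|\mathbf x_k\|\ge t_0/2,\qquad t_0y/2-M^{3/2}r\le|m_k|\le Cs.$$

Apply (9) with $t=t_0r_{k-1}/4$ and $m=m_k$. Using (4), we find that $|z_k|\le r_{k-1}/2$ with probability at least $cr\Lambda(s)$. By D2),

$$E_n[r_k]\le r-cr^2\Lambda(s).\tag{11}$$

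Next, at each iteration of the block,

$$\|\mathbf y_i\|^2\le\|\mathbf y_{i-1}\|^2-2\psi_{r_{i-1}}(z_i)\frac{m_i}{\|\mathbf x_i\|}+r^2.$$

Given the past and $|x_i|$, the norm $\|\mathbf x_i\|$ is fixed and $a_{i-1}x_i+v_i$ is symmetric. Hence (3) gives

$$E_{i-1}\Big[\psi_{r_{i-1}}(z_i)\frac{m_i}{\|\mathbf x_i\|}\Big]=r_{i-1}|m_i|\,E_{i-1}\Big[\frac{\mathbb I\{|a_{i-1}x_i+v_i+r_{i-1}\|\mathbf x_i\|U|<|m_i|\}}{\|\mathbf x_i\|}\Big]\ge0.\tag{12}$$

Let $K=9M^{3/2}/t_0$, and suppose that $y\ge Kr$. On $\mathcal B$ we have $|m_k|\ge t_0y/4$. If also $|x_k|\le t_0$ and $|a_{k-1}x_k+v_k|\le t_0y/8$, then $\|\mathbf x_k\|\le\sqrt M$ and the indicator in (12) equals one for $i=k$. By (9), the quantity (12) for $i=k$ is therefore at least $cry^2\Lambda(s)$ on $\mathcal B$.

If instead $y<Kr$, then $ry^2\Lambda(s)\le Kr^2$, because $y\Lambda(s)\le1$. In both cases,

$$E_n\|\mathbf y_k\|^2\le y^2-cry^2\Lambda(s)+Cr^2.\tag{13}$$

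Set $Z_i=\|\mathbf y_i\|^2+Ar_i$. Since $\Lambda(s)\ge\Lambda(s_0)$, a large constant $A\ge1$ makes (11) absorb the last term of (13). Also, $s\le2\sqrt{Z_n}+\sigma$. We obtain

$$E_n[Z_k]\le Z_n-c\,r_nZ_n\Lambda(\sqrt{Z_n}+\sigma).\tag{14}$$

The function $Z\mapsto H(\sqrt Z)$ has derivative $-1/[2Z\Lambda(\sqrt Z+\sigma)]$. It is convex, because $t\Lambda(t+\sigma)=F(t+\sigma)\,t/(t+\sigma)$ is nondecreasing. Thus (14) implies

$$E_n\big[H(\sqrt{Z_k})\big]\ge H(\sqrt{Z_n})+cr_n.\tag{15}$$

*Stopping.* Relabel the starting time as zero and condition on the past. Put $\sigma_1=s_0/2$ and $Z_*=(s_0/4)^2$. Since $I$ is concave and $I(t)\ge t$,

$$\sqrt{Z_0}\le I(\sqrt{Z_0})\le\sqrt A\,I(\|\mathbf y_0\|+\sqrt{r_0}).\tag{16}$$

Hence (6) is trivial if $Z_0\ge Z_*$. It is also trivial if $r_0\le1/(8N)$. Otherwise, let $S$ be the first multiple of $M$ at which one of the following holds:

$$\text{(i) }Z_S\ge Z_*,\qquad\text{(ii) }\sum_{i<S}r_i>\frac18,\qquad\text{(iii) }r_S\le\frac1{8N}.$$

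This stopping time is bounded, and (10) holds at the start of every earlier block. By (14), case (i) has probability at most $Z_0/Z_*$.

By D1), $\sqrt{Z_S}\ge r_S\ge\rho:=\alpha^{M/2}/(8N)$. By (4), $1/\Lambda(\tau+\sigma)\le2/\Lambda(\tau)+2/\Lambda(\sigma)$. Optional stopping in (15) now yields

$$c\,E\sum_{i<S}r_i\le H(\rho)-H(\sqrt{Z_0})\le2I(\sqrt{Z_0})+\frac{2\log(1/\rho)}{\Lambda(\sigma)},$$

where the last term is absent for $\sigma=0$. Markov's inequality then bounds the probability of (ii).

If neither (i) nor (ii) holds, then (iii) gives $\sum_{i<N}r_i\le1/8+1/8$. Together with (16), this proves (6). □

## Appendix B: Proof of Lemma 1

*First stage.* Use the input $x_i=\xi^i$, with $\xi>0$. All regressors have the same direction $\mathbf u$, proportional to $(1,\xi^{-1},\dots,\xi^{1-M})^T$. Put $\mathbf w_*=\mathbf w-(\mathbf u^T\mathbf w)\mathbf u$, and let $a_*$ be its first entry.

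We can choose $\xi$ so that $a_*\ne0$. If the first entry of $\mathbf w$ is nonzero, take $\xi$ small. Otherwise, take $\xi$ with $\mathbf u^T\mathbf w\ne0$, which excludes only finitely many values.

By D3), the misalignment reaches $\mathbf w_*$ in finitely many steps. The errors are then zero. Continue until $r\le\rho^4$, where $\rho>0$ is small.

*Second stage.* Restart the time index at one. Let $k(i)=\lfloor(i-1)/(M-1)\rfloor$, and use

$$x_i=\rho^{k(i)}\big(\mathbb I\{M-1\text{ divides }i-1\}+\varsigma_i\rho^2\big),\qquad\varsigma_i=\pm1.$$

This is a train of rapidly decreasing pulses with a small perturbation. Choose the first $M-1$ signs arbitrarily. These steps move the filter by $O(\rho^4)$ and leave some $r\in(0,\rho^4]$.

For $i\ge M$, exactly one pulse lies in positions $2,\dots,M$ of $\mathbf x_i$. Its position $j(i)$ cycles through these values. With $k'=k(i-1)$, its height is $\rho^{k'}(1\pm\rho^2)$, while all other entries are $O(\rho^{k'+1})$. Hence

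$$\mathbf u_i=\mathbf 1_{j(i)}+O(\rho),\qquad\|\mathbf x_i\|\le2\rho^{k'}.$$

The two choices of $\varsigma_i$ give errors that differ by at least $2\rho^{k'+3}|a_{i-1}|$. One of them therefore gives $|z_i|\ge\rho^3|a_{i-1}|/2$. This exceeds $r$ as long as $|a_{i-1}|\ge|a_*|/2$ and $\rho$ is small. We always make this choice. Every update then has length $r$, and $r$ stays constant.

Run $\lceil(\|\mathbf w_*\|+1)/r\rceil$ cycles. The total path length is $O(1)$, so the $O(\rho)$ parts of the $\mathbf u_i$ contribute $O(\rho)$ in all. Since $j(i)\ne1$, we have $a_i=a_*+O(\rho)$ throughout, as required.

The misalignment is bounded, so $z_i$ differs from its $j(i)$th entry by $O(\rho)$. Apart from the contributions just counted, each cycle therefore replaces the magnitude $t$ of any entry $j\ge2$ by at most $\max(t-r,C\rho)$. At the end, all these entries are $O(\rho)$. Taking $\rho$ small proves the lemma. □

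## Appendix C: Proof of the Upper Bounds in Theorem 1

Here $\sigma\le1$, and constants may depend on $\mathbf w$ and $\delta_0$. At a given time $n$, we write $W=\|\tilde{\mathbf w}_n\|$, $r=r_n$ and $k=n+M$.

*Lemma 2:* For every $\gamma>0$, there is $C_\gamma$ such that, on the event $W+r\ge\gamma$,

$$E_n[H(r_k)-H(r_{k-1})]\le C_\gamma r.$$

*Proof:* Put $s=r+\sigma$. By D1) and D3), the increment is at most $C/\Lambda(s)$, and it vanishes unless $|z_k|<r$. Since $\Lambda(s)\ge\Lambda(r_0+1)$, the claim is immediate if $r\ge\gamma/2$. It remains to prove that $P_n[|z_k|<r]\le C_\gamma r\Lambda(s)$ when $W\ge\gamma/2$.

The event $|z_k|<r$ implies $|\mathbf x_k^T\tilde{\mathbf w}_n+v_k|\le Mr\|\mathbf x_k\|$. The vector $\mathbf x_k$ is independent of the samples up to time $n$.

Let $a$ be the entry of $\tilde{\mathbf w}_n$ of largest magnitude, and let $x$ be the corresponding entry of $\mathbf x_k$. Condition on the other entries, and call their norm $R$. For some fixed $m$, the event then implies

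$$|ax+m+v_k|\le Mr(|x|+R).$$

We split according to $|x|$.

- For $|x|\le s$, integrate first over $b_k$. The probability is at most $F(s)\min\{1,Cr(1+R)/\sigma\}\le C(1+R)r\Lambda(s)$. The minimum is one if $\sigma=0$.
- For $s<|x|\le1$, integrate first over $x$. The probability is at most $2Mr(1+R)q(s)/|a|$.
- For $j<|x|\le j+1$, $j\ge1$, it is likewise at most $2Mr(j+1+R)q(j)/|a|$.

By A1), $\sum_jjq(j)$ and $E[R]$ are finite. Also, $|a|\ge\gamma/(2\sqrt M)$ and $q(s)\le\Lambda(s)$. Summing proves the claim. □

*Lemma 3:* There are integers $K\ge1$, $L\ge M$ and constants $A\ge1$, $c>0$ such that $V_i=\|\tilde{\mathbf w}_i\|^4+Ar_i(r_i+\sigma)^3$ satisfies

$$E_n[V_{n+M}]\le V_n-crW^3\qquad\text{if }W\ge K(r+\sigma),\tag{17}$$

$$E_n[V_{n+L}]\le V_n-r^2(r+\sigma)^2\qquad\text{if }W<K(r+\sigma).\tag{18}$$

*Proof:* Let $m_i=\mathbf u_i^T\tilde{\mathbf w}_{i-1}$. For $i>n$, Taylor's formula gives

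$$\|\tilde{\mathbf w}_i\|^4\le\|\tilde{\mathbf w}_{i-1}\|^4-4\|\tilde{\mathbf w}_{i-1}\|^2m_i\psi_{r_{i-1}}(z_i)+6r^2(\|\tilde{\mathbf w}_{i-1}\|+r)^2.\tag{19}$$

By (3), the mean of $m_i\psi_{r_{i-1}}(z_i)$ over $v_i$ is nonnegative.

Suppose $W\ge K(r+\sigma)$. With probability at least $c$, all entries of $\mathbf x_k$ have magnitude in $[t_0/2,t_0]$ and have the signs of $\tilde{\mathbf w}_n$. For large $K$, this gives

$$m_k\ge\frac W{2\sqrt M}-Mr\ge\frac W{4\sqrt M}>r+\frac{2\sigma}{t_0}.$$

Use (3) and $P[|v_k|\le\sigma]\ge c$. The middle term of (19) at $i=k$ has conditional mean at most $-crW^3$. The last terms of (19) add up to at most $Cr^2W^2$ over the block. Neither constant depends on $K$, once $K$ is large. Increasing $K$ proves (17).

Now suppose $W<K(r+\sigma)$, and put $L=M+4(2K+M)$. We claim that

$$P_n[r_{n+L}\le\theta r]\ge\frac{cr}{r+\sigma}.\tag{20}$$

First let $\sigma>t_0r/32$. With probability at least $c$, all entries of $\mathbf x_k$ lie in $[t_0/2,t_0]$ and $\eta_k=0$. Then $|\mathbf x_k^T\tilde{\mathbf w}_{k-1}|\le C\sigma$. Integrating over $b_k$ shows that $|z_k|\le r_{k-1}/2$ with probability at least $cr/\sigma$. Property D2) gives (20).

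Next let $\sigma\le t_0r/32$. Consider the event that $x_i\in[(1-h)t_0,t_0]$ and $|v_i|\le\sigma$ for all $n<i\le n+L$, where $h\le1/2$ is a small constant. It has probability at least $c$. For $k\le i<n+L$,

$$z_{i+1}=z_i-\psi_{r_{i-1}}(z_i)+(\mathbf u_{i+1}-\mathbf u_i)^T\tilde{\mathbf w}_i+\frac{v_{i+1}}{\|\mathbf x_{i+1}\|}-\frac{v_i}{\|\mathbf x_i\|}.$$

On this event, the last three terms total at most $Ch(2K+L)r+r/8\le r/4$ in magnitude.

If $r_{n+L}>\theta r$, then all $r_i$ in the block exceed $r/2$. Hence $|z_{i+1}|\le\max(|z_i|-r/4,\ r/4)$. Since $|z_k|\le(2K+M)r$, we get $|z_{n+L}|\le r/4$. By D2), this contradicts $r_{n+L}>\theta r$. So (20) holds.

By (20), the mean of $r_i(r_i+\sigma)^3$ falls by at least $cr^2(r+\sigma)^2$ over the $L$ steps. By (19), the mean of $\|\tilde{\mathbf w}_i\|^4$ rises by at most $Cr^2(r+\sigma)^2$. A large $A$ gives (18). □

We now complete the proof of Theorem 1. Starting at time zero, sample the process after $M$ or $L$ steps, according to whether (17) or (18) applies. The sampled $V$ is a nonnegative supermartingale. Between samples, $\|\tilde{\mathbf w}_i\|^4$ is at most $C$ times the last sampled value of $V$.

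The maximal inequality gives, for any stopping time $S$ of the sampled process,

$$P_S\Big[\sup_{i\ge S}\|\tilde{\mathbf w}_i\|^2\ge t\Big]\le\frac{CV_S}{t^2}\quad\text{on }\{S<\infty\}.\tag{21}$$

Fix a small $\beta>0$, and let $\sigma\le\beta/(4K)$. Let $S$ be the first sampling time with $\|\tilde{\mathbf w}_S\|+r_S\le\beta$. Then $V_S\le C\beta^4$. Integrate (21) from $S$ on the event $\{S\le n\}$, and from time zero on its complement. This gives

$$E\sup_{i\ge n}\|\tilde{\mathbf w}_i\|^2\le C\beta^2+C\sqrt{P[S>n]},\tag{22}$$

where $C$ does not depend on $\beta$.

At sampling times before $S$, we have $W\ge\beta/2$ in (17) and $r\ge\beta/(4K)$ in (18). In both cases the mean of $V$ falls by at least $c_\beta r$. Hence

$$E\sum_{n<S}r_n\le C_\beta.$$

Within a sampling interval, D1) shows that $\|\tilde{\mathbf w}_n\|+r_n$ can fall by at most a constant factor. So it is at least $c\beta$ for all $n<S$. Lemma 2 then gives

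$$E\sum_{n<S}\big[H(r_{n+M})-H(r_{n+M-1})\big]\le C_\beta.$$

This sum has nonnegative terms and telescopes, and $H(r_{M-1})\le C$. By Markov's inequality, there is $B$, independent of $\sigma$, such that with probability at least $1-\beta^4$,

$$\sum_{n<S}r_n\le B\qquad\text{and}\qquad H(r_n)\le B\ \text{ for all }n<S.$$

If $H(\rho)>B$, this event forces $r_n>\rho$ for $n<S$, and so $S\le B/\rho$. Choose $\beta$ so that $2C\beta^2\le\epsilon$ in (22). We obtain

$$N_\sigma^+(\epsilon)\le\lceil B/\rho\rceil\quad\text{whenever }H(\rho)>B.$$

Finally, for $\rho<1$, the monotonicity of $\Lambda$ gives

$$H(\rho)\ge\max\Big\{\int_\rho^1\frac{dt}{F(t)},\ \frac{\log(1/\rho)}{\Lambda(\sigma)}\Big\}.$$

In case (a), the first expression exceeds $B$ for some $\rho$ that does not depend on $\sigma$. This includes $\sigma=0$, where finiteness of $N_0^+(\epsilon)$ for all $\epsilon$ implies almost sure convergence to $\mathbf w$. In case (b), take $\rho=\exp[-(B+1)\Lambda(\sigma)]$. □

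## Appendix D: Proof of Theorem 3

Put $s=\sigma/\sqrt M$. At a time $i\equiv j$, we have $z_i=\omega^j_{i-1}+sb_i$. The update moves $\omega^j$ towards $-sb_i$, by $r_{i-1}$ or until it gets there. Below, $o(1)$ denotes convergence to zero in probability as $s\to0$.

*Initial phase.* Let $h=(\log(1/s))^{-1/4}$ and $B=2\sqrt{\log(1/s)}$. Let $\nu$ be the first time with $r_\nu\le hs$. We claim that $\nu\le1/s$ with probability tending to one, and that

$$|\omega_\nu^j|=D_j+o(1),\qquad\min_{n\le\nu}\|\tilde{\mathbf w}_n\|^2\ge\sum_jD_j^2-o(1).\tag{23}$$

Fix $\gamma>0$. Choose a time $n_0\equiv j_0$ at which the noise-free run has zero error, $r<\gamma$, and every $|\omega^j|$ within $\gamma$ of $D_j$. By continuity, the noisy run differs from it by $o(1)$ up to time $n_0$.

Consider the window of the next $\lceil s^{-1/2}\rceil$ iterations. With probability tending to one, $\omega_{n_0}^{j_0}=-sb_{n_0}$, and $|b_i|\le B$ up to the end of the window. Then $|\omega^{j_0}|\le Bs$ in the window, and $|z_i|\le2Bs$ whenever $i\equiv j_0$.

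By D2), $r$ contracts by the factor $\theta$ in every period while $r\ge4Bs$. The filter therefore moves by at most $C\gamma+CB\sqrt s$ in the window.

Split the window into groups of $k=\lceil B/h\rceil+1$ periods. Call a group good if $|b_i|\le h/4$ at all its times $i\equiv j_0$. While $r>hs$, each such time replaces $|\omega^{j_0}|$ by at most $\max(|\omega^{j_0}|-hs,\ hs/4)$. At the last such time in the group, $|z_i|\le hs/2$, so $r$ contracts by $\theta$.

There are $s^{-1/2+o(1)}$ groups. They are good independently, each with probability at least $(ch)^k=s^{o(1)}$. Only $O(\log(1/s))$ contractions are needed. Hence $\nu$ lies in the window with probability tending to one. As $\gamma$ is arbitrary, the claim follows. Note also that $r_\nu\ge\sqrt\alpha\,hs$.

*A change of time.* Define $\lambda(u)=-\frac12\log[\alpha+(1-\alpha)\min(u^2,1)]$. This function is bounded and nonnegative, and it vanishes outside $[-1,1]$. Integration by parts gives $\int\lambda=2\chi$. With $\varphi$ the standard Gaussian density, for $i\equiv j$,

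$$E_{i-1}\Big[\log\frac{r_{i-1}}{r_i}\Big]=\frac{r_{i-1}}sQ_i,\qquad Q_i=\int_{-1}^1\lambda(u)\,\varphi\Big(\frac{r_{i-1}u-\omega_{i-1}^j}s\Big)du\le2\chi\varphi(0).\tag{24}$$

It follows that $\sum r_i=\infty$ almost surely. Indeed, where this sum is finite, the conditional means in (24) are summable. Then $\sum\log(r_{i-1}/r_i)$ is almost surely finite, which contradicts $r_i\to0$.

Put $t_n=M^{-1}\sum_{i=\nu+1}^nr_{i-1}$, and let $n(\ell)$ be the first $n$ with $t_n\ge\ell$. Fix $\ell^*>\max_jD_j$. The estimates below are uniform for $\nu\le n\le n(\ell^*)$.

Since $r_i$ is nonincreasing, the sum of $r_{i-1}$ over $\nu<i\le n$ with $i\equiv j$ differs from $t_n$ by at most $hs$. In particular,

$$|\omega_n^j|\ge(D_j-t_n)_+-o(1).\tag{25}$$

*The path of the filter.* Let $G(\omega)=\sqrt{\omega^2+s^2}$, so that $|G'|\le1$ and $G''\le1/s$. By (3), for $i\equiv j$, the conditional mean of $G'(\omega_{i-1}^j)\psi_{r_{i-1}}(z_i)$ is $r_{i-1}g_i$, where

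$$g_i=|G'(\omega^j_{i-1})|\;P_{i-1}\big[|sb_i+r_{i-1}U|<|\omega^j_{i-1}|\big]\in[0,1].$$

Expand $G$ along the updates. Between $\nu$ and $n(\ell^*)$ we have $\sum r_{i-1}^2\le Chs$. Thus the second-order terms total $O(h)$, and the martingale terms are $o(1)$ by Doob's inequality. Hence

$$\sum_{\nu<i\le n,\ i\equiv j}r_{i-1}g_i\le D_j-|\omega_n^j|+o(1).\tag{26}$$

For fixed $\gamma>0$, (25) shows that $g_i=1-o(1)$ when $t_i\le D_j-\gamma$. The terms of (26) with $t_i\le D_j$ therefore sum to $\min(t_n,D_j)+o(1)$. Together with (25), this proves

$$|\omega_n^j|=(D_j-t_n)_++o(1).\tag{27}$$

It also shows that the terms of (26) with $t_i>D_j$ sum to $o(1)$. For small $s$, we have $g_i\ge c_\gamma$ whenever $|\omega_{i-1}^j|\ge\gamma s$. Consequently,

$$\sum_{\nu<i\le n,\ i\equiv j}r_{i-1}\,\mathbb I\{t_i>D_j,\ |\omega^j_{i-1}|\ge\gamma s\}=o(1).\tag{28}$$

*The elapsed time.* The difference between $\log(r_\nu/r_{n(\ell)})$ and the sum of the conditional means (24) has variance $O(1/s)$. Therefore

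$$s\log\frac{r_\nu}{r_{n(\ell)}}=\sum_{i=\nu+1}^{n(\ell)}r_{i-1}Q_i+o(1).$$

For $i\equiv j$ and $t_i\le D_j-\gamma$, (25) gives $Q_i=o(1)$. If $|\omega^j_{i-1}|<\gamma s$, then $Q_i=2\chi\varphi(0)+O(\gamma+h)$. By (28), the remaining terms contribute $O(\gamma)+o(1)$. Since $s\log r_\nu\to0$, letting $\gamma\to0$ gives

$$s\log\frac1{r_{n(\ell)}}\longrightarrow\Phi(\ell):=2\chi\varphi(0)\sum_j(\ell-D_j)_+.$$

For $0<\gamma<\ell\le\ell^*$, the monotonicity of $r_i$ gives

$$\frac{M(\gamma-hs)}{r_{n(\ell-\gamma)}}\le n(\ell)\le\nu+\frac{M(\ell+hs)}{r_{n(\ell)}}.$$

The function $\Phi$ is continuous, so $s\log n(\ell)\to\Phi(\ell)$ in probability.

Finally, (23) and (27) show that, for every small $\gamma>0$, we have $n(\ell_\epsilon-\gamma)\le T\le n(\ell_\epsilon+\gamma)$ with probability tending to one. Thus $\sigma\log T\to\sqrt M\,\Phi(\ell_\epsilon)$, which is (8). □
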